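# The Price of a Cap: Optimal Stopping Cannot Be Solved at the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator evaluates a fixed policy to accuracy $\varepsilon$ with order $\varepsilon^{-2}$ rollouts, on any state space. For optimal stopping, this rate is known under margin conditions, and exponents arbitrarily close to 2 are known for each fixed horizon. We show that the Monte Carlo rate is unattainable in general. With $T$ transitions, the minimax number of simulator calls is $\Theta_T(\varepsilon^{-2}\log^{T-1}(1/\varepsilon))$. A logarithmic horizon already forces an exponent strictly above 2. So does every discount factor $\gamma>0$, and for $\gamma$ bounded away from 1 the exponent is $2+\Theta(\gamma^2)$. The lower bound stacks capped Bellman backups whose inputs lie on, or at many scales around, the switching boundary. The matching algorithm uses one critic to select a branch and an independent critic to evaluate it. It applies to every max–min Bellman equation with boundedly many branches.

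## 1 Introduction

Deciding when to quit is the simplest sequential decision problem. It underlies option pricing, sequential testing and safety analysis. On a large state space, the natural measure of difficulty is the number of simulator calls needed to estimate the optimal value at one state. The benchmark is the *Monte Carlo rate* $\varepsilon^{-2}$ of policy evaluation.

Early dimension-free methods sample a full tree, so their exponent of $1/\varepsilon$ grows with the horizon (Broadie & Glasserman, 1997; Kearns et al., 2002). *Multilevel Monte Carlo* does much better. For one intermediate decision it costs $\varepsilon^{-2}\log^2(1/\varepsilon)$ (Giles, 2015). For any fixed horizon it costs $\varepsilon^{-2-\delta}$ for every $\delta>0$ (Syed & Wang, 2023). The rate $\varepsilon^{-2}$ is reached under *margin conditions*, which make near-ties rare (Grill et al., 2016; Giles & Goda, 2019; Zhou et al., 2023). For long horizons, Chen & Goldberg (2026) obtain cost polynomial in $T$ at fixed accuracy, and Beck et al. (2025) give polynomial-cost schemes for discounted Bellman equations.

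Much less is known about lower bounds. Those for general control (Kearns et al., 2002; arXiv:2612.24076) already hold under deterministic dynamics. They do not transfer to stopping, where a deterministic instance is solved by reading one path. We know of no lower bound for stopping that grows faster than $\varepsilon^{-2}$. This leaves two questions. *Are margin conditions necessary for the Monte Carlo rate? Can the exponent $2+o(1)$ survive a growing horizon?*

Our view of stopping as a cap comes from the safe reinforcement learning framework of Rao et al. (2026). They cap a task backup by a safety critic, interpret the cap as optimal stopping, and split the state space along the resulting switching boundary. In their scheme, one critic determines the policy and another evaluates it. They handle the discontinuity of the greedy map by keeping all tied choices and establishing a selection gap. They do not study query complexity, but our estimator resembles their scheme in separating selection from evaluation. We make three contributions.

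**Lower Bound:** Each cap placed on the switching boundary multiplies the cost by a logarithmic factor, even against adaptive algorithms that know the dynamics.

**Matching Algorithm:** A two-critic multilevel estimator pays only one logarithmic factor per decision date, without a margin condition.

**Optimal Rates:** We obtain the exact order for each fixed horizon and the discounted exponent $2+\Theta(\gamma^2)$. We also rule out every bound of the form $\mathrm{poly}(T)\,\varepsilon^{-2-o(1)}$.

## 2 Preliminaries

We first fix the query model, then describe the larger class that our algorithm covers.

### 2.1 Definitions and Notations

A *stopping problem* consists of a Markov chain with kernel $P$, a start state $x_0$, a reward $g$ with values in $[0,1]$, a discount $\gamma\in(0,1]$ and a horizon $T\ge1$. The *height* of a state is the number of transitions remaining. The value $\sup_{\tau\le T}\mathbb E[\gamma^\tau g(X_\tau)]$ equals $V(x_0)$, where
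$$V=g\ \text{ at height }0,\qquad V=\max\{g,\gamma PV\}\ \text{ at positive heights}.\tag{1}$$
Thus $g$ caps the backup from below.

A *call* at a state returns its reward and an independent successor. Let $N(T,\gamma,\varepsilon)$ be the least $N$ such that some randomized algorithm, using at most $N$ calls, estimates $V(x_0)$ within $\varepsilon$ with probability at least $2/3$ on every instance. We allow $T=\infty$ when $\gamma<1$. Our lower bound permits calls at arbitrary states, while our algorithm calls only states it has visited. We write $L=\log_2(1/\varepsilon)$ and $u^+=\max\{u,0\}$. The norm $\|\cdot\|$ is Euclidean.

### 2.2 Max–Min Bellman Equations

In an *$m$-branch problem*, branch $j\in\{1,\dots,m\}$ at state $x$ pays $r_j(x)\ge0$. It then either ends the episode or moves to a state one height lower, according to a sub-Markov kernel $P_j$. All branches end at height 0. The discounted return of every trajectory from every state lies in $[0,1]$, and
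$$Q_j=r_j+\gamma P_jV,\qquad V=\Phi(Q_1,\dots,Q_m),\tag{2}$$
where $\Phi$ is a known formula built from maxima and minima. A call now specifies a branch as well as a state. We use only that $\Phi$ is 1-Lipschitz in the supremum norm and always equals one of its arguments.

This class includes Markov decision processes with $m$ actions. With $m=2$ it includes Eq. 1 and the *safety critic* of a fixed policy (Fisac et al., 2019; Rao et al., 2026), with the margin $g$ normalized to $[0,1]$:
$$V=(1-\gamma)g+\gamma\min\{g,PV\}.\tag{3}$$

## 3 Stacking Caps on the Switching Boundary

We now construct instances in which each cap reduces the information per query more than it reduces the squared signal. Comparing two mixtures is standard for nonsmooth functionals (Cai & Low, 2011). Composing bounds on information per query is in the spirit of Ben-David & Blais (2020).

### 3.1 The Hard Instances

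Fix an integer $k\ge3$ and let $\eta=2^{-k-1}$. Define a prior $\nu$ and a score $h$ by
$$\nu(0)=\tfrac12,\quad \nu(\pm2^{-i})=\tfrac1{4k},\qquad h(\pm2^{-i})=\eta2^i,\quad h(0)=-\frac\eta k\sum_{i=1}^k2^i,$$
for $1\le i\le k$. Then $|h|\le1/2$, $\mathbb E_\nu h=0$ and $\mathbb E_\nu[h(U)U^+]=\eta/4$. Let $(\nu_t,h_t)=(\nu,h)$ for $t\ge1$. Let $\nu_0$ be uniform on $\{-1,1\}$, with $h_0(u)=u/2$.

The states form a complete $b$-ary tree of height $T$, and the chain moves to a uniformly random child. Each node has a hidden *type* in $[-1,1]$, drawn once from the root downward. If a node of height $t+1$ has type $u$, its children have independent types with law $(1+uh_t)\nu_t$.

A leaf of type $u$ has reward $u^+$. Every node of height $t\ge1$ has the known reward $g_t$, where $g_0=0$, $\rho_0=1$ and
$$g_{t+1}=\gamma\big(g_t+\rho_t\mathbb E_{\nu_t}U^+\big),\qquad \rho_{t+1}=\gamma\rho_t\,\mathbb E_{\nu_t}[h_t(U)U^+].\tag{4}$$
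In particular, $\rho_T=(\gamma/4)(\gamma\eta/4)^{T-1}$. Only the leaf rewards are unknown to the algorithm.

**Proposition 1 (Value of a node).** *Each $g_t$ lies in $[0,1]$. Conditionally on a node $x$ of height $t\ge1$ having type $u$,*
$$\mathbb E\big|\gamma PV(x)-(g_t+\rho_tu)\big|\le t/\sqrt b,\qquad \mathbb E\big|V(x)-(g_t+\rho_tu^+)\big|\le t/\sqrt b.$$
(Proof in Appendix A.1)

For large $b$, the type is therefore the rescaled signed distance to the switching boundary. Under $\nu$, half of the nodes lie on the boundary and the rest occupy $k$ scales around it.

### 3.2 Information per Query

Every scale contributes equally to the value. However, inspecting a node at a given precision is informative about essentially one scale, and the node belongs to that scale with probability of order $1/k$. The next lemma shows that this loss compounds across heights.

**Lemma 1 (Information rate).** *Draw a tree of height $t$ whose root type $U$ has law $\nu_t$. Any adaptive randomized algorithm that reads a random number $n$ of leaves satisfies*
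$$\mathbb E\Big[\big(\mathbb E[h_t(U)\mid\text{transcript}]\big)^2\Big]\le\kappa_t\,\mathbb En,\qquad \kappa_t=\frac14\Big(\frac{256\eta^2}{k}\Big)^t.$$
(Proof in Appendix A.2)

**Theorem 1 (Lower bound).** *If $k\ge3$ and $\varepsilon\le\frac{\gamma}{16}(\gamma2^{-k-3})^{T-1}$, then*
$$N(T,\gamma,\varepsilon)\ \ge\ \frac{\gamma^2}{512\,\varepsilon^2}\Big(\frac{\gamma^2k}{4096}\Big)^{T-1}.$$
*The same bound holds for deciding, with regret at most $\varepsilon$, whether to stop at $x_0$.* (Proof in Appendix A.2)

## 4 Two-Critic Multilevel Estimation

We turn to the upper bound for $m$-branch problems. Several ingredients are known: separating selection from evaluation (Broadie & Glasserman, 1997; van Hasselt, 2010), telescoping over policies (Belomestny et al., 2015), and comparing policies where they disagree (Kakade & Langford, 2002; Dickmann & Schweizer, 2016). We add a selection rule that rarely changes between accuracy levels and is cheap on average, even at exact ties.

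Here and in Appendix A.3–A.4, $C$ denotes constants depending only on $m$. Fix an integer $k\ge1$, and let $K=K(m)$ be the constant chosen in Appendix A.4. Set
$$\theta=2^{1/k},\qquad\lambda=\max\{1,K\gamma\},\qquad\delta_{t,\ell}=\lambda^t2^{-\ell}.$$
Let $s\ge0$ be the largest integer with $K\gamma2^s\le\lambda$. Then
$$\gamma\,\delta_{t-1,\ell-s}\le\delta_{t,\ell}/K,\qquad4^{-s}\le4K^2\gamma^2,\qquad\sum_{\ell\le n}\theta^{\ell-n}\le2k.\tag{5}$$

For $x$ of height $t\ge1$ and a level $\ell\ge1$, the procedure $\mathrm{Critic}(x,\ell)$ of Section 4.2 will return a vector $\hat Q$ satisfying
$$\mathbb E\|\hat Q-Q(x)\|^2\le\delta_{t,\ell}^2.\tag{6}$$
Every invocation of every procedure uses fresh randomness.

### 4.1 Selection Critic: A Stable Greedy Branch

Write $\delta_\ell=\delta_{t,\ell}$. Branch $j$ has *gap* $G_j=|Q_j(x)-V(x)|$, and one run of $\mathrm{Critic}(x,\ell)$ gives the estimate $|\hat Q_j-\Phi(\hat Q)|$.

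The *test* of branch $j$ has at most $J=1+\lceil\log_2k\rceil$ rounds. Round $i$ computes the median $H_i$ of $2i+1$ fresh gap estimates. The branch *passes* as soon as some $H_i\le16\delta_\ell$. It *fails* immediately if $H_1>32k\delta_\ell$, and it also fails if it has not passed after $J$ rounds.

**Definition 1 (Selection).** $\mathrm{Select}(x,0)$ returns branch 1. For $\ell\ge1$, $\mathrm{Select}(x,\ell)$ tests every branch and returns the smallest index that passes. If none passes, it draws a fresh $\hat Q$ and returns the first $j$ with $\hat Q_j=\Phi(\hat Q)$.

**Lemma 2 (Stability of the selection).** *Suppose Eq. 6 holds at $x$ for all $\ell\ge1$. Let $I_\ell=\mathrm{Select}(x,\ell)$ be independent, and let $\chi_\ell$ be the expected number of Critic runs used for $I_\ell$. There is $B_0=B_0(m)\ge1$ such that, for all $\ell\ge0$ and $n\ge1$:*

1. $\mathbb E\,G_{I_\ell}^2\le B_0\delta_\ell^2$;
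2. $\sum_{\ell=1}^n\theta^{\ell-n}\,\mathbb E\big[\mathbf 1\{I_\ell\ne I_{\ell-1}\}\big(1+(G_{I_\ell}^2+G_{I_{\ell-1}}^2)/\delta_\ell^2\big)\big]\le B_0$;
3. $\sum_{\ell=1}^n\theta^{\ell-n}\chi_\ell\le B_0k$.

(Proof in Appendix A.3)

### 4.2 Evaluation Critic: Telescoping over Policies

At positive height, the policy $\pi_\ell$ takes branch $\mathrm{Select}(x,\ell)$ and then follows $\pi_{(\ell-s)^+}$. At height 0, every policy reads all $m$ rewards and takes a branch attaining $\Phi$. Let $v_\ell$ be the value of $\pi_\ell$, and set
$$q_\ell(x,j)=r_j(x)+\gamma P_jv_{(\ell-s)^+}(x).$$

**Definition 2 (Increment).** Set $\Delta(x,\ell)=0$ if $\ell\le0$, if $x$ has height 0, or if the episode has ended. Otherwise, independently draw $I=\mathrm{Select}(x,\ell)$, $I'=\mathrm{Select}(x,\ell-1)$ and $\hat Q=\mathrm{Critic}(x,\ell)$. Draw a successor $Y$ along branch $I'$ and return
$$\Delta(x,\ell)=\hat Q_I-\hat Q_{I'}+\gamma\,\Delta(Y,\ell-s).$$

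**Definition 3 (Critic).** Coordinate $j$ of $\mathrm{Critic}(x,\ell)$ is $A_0+\gamma\sum_{i=1}^{\ell-s}A_i$, where:

- $A_0$ averages $m4^\ell$ returns obtained by taking branch $j$ and then following $\pi_0$;
- $A_i$ averages $\lceil(4\theta)^{\ell-s-i}\rceil$ copies of $\Delta(Y,i)$, each with a fresh successor $Y$ along branch $j$.

The recursion terminates because Critic invokes $\Delta$ only at a lower height. The evaluation noise in $\hat Q_I-\hat Q_{I'}$ vanishes whenever the two selections agree. By Lemma 2, they agree at most levels, which saves a logarithm at each date.

**Theorem 2 (Upper bound).** *For every integer $k\ge1$ and every $\varepsilon\in(0,1)$, any $m$-branch problem can be evaluated within $\varepsilon$, with probability at least $2/3$, using at most*
$$C\,T\,\lambda^{4T}\,\varepsilon^{-2-2/k}\sum_{d=0}^{T-1}(C\gamma^2k)^d$$
*calls.* (Proof in Appendix A.4)

## 5 Optimal Query Complexity

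Theorems 1 and 2 both charge a factor of order $\gamma^2k$ per date. Optimizing $k$ answers the two questions of Section 1.

**Theorem 3 (Finite horizon).** *There are absolute constants $c,C>0$ such that, whenever $2\le T\le L/10$,*
$$\varepsilon^{-2}\Big(\frac{cL}T\Big)^{T-1}\ \le\ N(T,1,\varepsilon)\ \le\ \varepsilon^{-2}\Big(\frac{CL}T\Big)^{T-1}.$$
*Moreover, $N(T,1,\varepsilon)\ge c\,\varepsilon^{-2.0001}$ whenever $T\ge L\ge4$.* (Proof in Appendix A.5)

Taking $T=\lceil L\rceil$ excludes any bound $\mathrm{poly}(T)\,\varepsilon^{-2-o(1)}$, and even any bound $e^{o(T)}\varepsilon^{-2-o(1)}$.

**Theorem 4 (Discounted horizon).** *There is an absolute constant $C$ such that, for every $\gamma\in(0,1)$, all limit points of $\log N(\infty,\gamma,\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$ lie in*
$$\Big[\,2+10^{-4}\gamma^2,\ \ 2+\frac{C\gamma^2}{1-\gamma}\,\Big].$$
*The same holds for evaluating the safety critic of Eq. 3.* (Proof in Appendix A.5)

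Both upper bounds hold for all $m$-branch problems, with constants depending on $m$. At a fixed horizon, one known cap per date is therefore as costly, up to a constant factor, as any max–min problem with boundedly many branches.

**Corollary 1 (Unbiased estimation).** *Fix $T\ge2$ and $\gamma=1$. No unbiased estimator of the optimal stopping value has both variance and expected cost bounded uniformly over instances.* (Proof in Appendix A.5)

## 6 Conclusion and Limitations

Each intermediate stopping date costs exactly one logarithmic factor. Over a logarithmic number of dates, these factors accumulate into a power of $1/\varepsilon$. The cost comes from states near the switching boundary, and a stable selection critic paired with an independent evaluation critic attains it.

**Limitations.** We have not optimized the constants, and the excess exponent that we prove is small. The two sides of Theorem 3 differ by a factor exponential in $T$. We claim no sharpness for $T\gg\log(1/\varepsilon)$, for $\gamma\to1$, or in the number of branches. The bounds are worst-case over state spaces of unrestricted size, and we report no experiments.

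## References

- C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. *Appl. Math. Optim.*, 2025.
- D. Belomestny, F. Dickmann, T. Nagapetyan. Pricing Bermudan options via multilevel approximation methods. *SIAM J. Financial Math.*, 2015.
- S. Ben-David, E. Blais. A tight composition theorem for the randomized query complexity of partial functions. *FOCS*, 2020.
- M. Broadie, P. Glasserman. Pricing American-style securities using simulation. *J. Econ. Dyn. Control*, 1997.
- T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- Y. Chen, D. Goldberg. Polynomial-time algorithm for optimal stopping with fixed accuracy. *Stochastic Systems*, 2026.
- F. Dickmann, N. Schweizer. Faster comparison of stopping times by nested conditional Monte Carlo. *J. Comput. Finance*, 2016.
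- J. Fisac, N. Lugovoy, V. Rubies-Royo, S. Ghosh, C. Tomlin. Bridging Hamilton-Jacobi safety analysis and reinforcement learning. *ICRA*, 2019.
- M. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 2015.
- M. Giles, T. Goda. Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. *Stat. Comput.*, 2019.
- J.-B. Grill, M. Valko, R. Munos. Blazing the trails before beating the path: sample-efficient Monte-Carlo planning. *NeurIPS*, 2016.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- N. A. Rao, R. Karegoudra Jayanth, B. Eysenbach, J. F. Fisac. A unified Bellman operator for safety-critical reinforcement learning. arXiv:2610.12420, 2026.
- Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.
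- *The cost of solving a discounted Bellman equation at one state.* arXiv:2612.24076, 2026.
- H. van Hasselt. Double Q-learning. *NeurIPS*, 2010.
- Z. Zhou, G. Wang, J. Blanchet, P. Glynn. Unbiased optimal stopping via the MUSE. *Stochastic Process. Appl.*, 2023.

## A Proofs of Theoretical Results

### A.1 The Hard Instances (Sec. 3.1)

**Proof of Proposition 1.** Put $f_t(u)=g_t+\rho_tu^+$. If $U$ has law $(1+uh_t)\nu_t$, then Eq. 4 and $\mathbb E_{\nu_t}h_t=0$ give
$$\gamma\,\mathbb Ef_t(U)=g_{t+1}+\rho_{t+1}u.$$
Since $f_0\in[0,1]$, induction shows that $g_t\in[0,1]$ and that $f_t$ maps $[-1,1]$ into $[0,1]$.

At the leaves, $V=f_0$. At height $t+1$, replacing each child's value by $f_t$ of its type changes the average by at most $t/\sqrt b$ in expectation. The resulting average of $b$ independent $[0,1]$ variables has expected deviation at most $1/\sqrt b$ from its mean. This proves the first bound. Taking the maximum with $g_{t+1}$ proves the second. ∎

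### A.2 Information per Query (Sec. 3.2)

**Proof of Lemma 1.** The transcript includes the algorithm's random seed. Conditioning on the seed, it suffices to treat deterministic algorithms that never reread a leaf.

For $t=0$, the squared posterior mean is $1/4$ if the leaf is read and 0 otherwise. Now let $t\ge1$ and assume the lemma at height $t-1$. Write $\mathbb P_u$ for the law given root type $u$.

1. **Likelihood ratios.** For each child $a$, with type $U_a$, let
$$M_a(p)=\mathbb E_0[h_{t-1}(U_a)\mid\text{first }p\text{ answers}].$$
A transcript specifies a separate event in each child's subtree. These subtrees are independent given the root type. Hence $M_a(p)$ depends only on the answers below $a$, and the likelihood ratio of $\mathbb P_u$ to $\mathbb P_0$ after $p$ answers is
$$\Lambda_p(u)=\prod_a\big(1+uM_a(p)\big).$$
Put $S_p=\sum_aM_a(p)$ and $R_p=\sum_aM_a(p)^2$. We omit $p$ for values at termination. Since $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$,
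$$uS_p-u^2R_p\le\log\Lambda_p(u)\le uS_p.\tag{7}$$

2. **Summing over children.** Under $\mathbb P_0$, the $M_a$ are martingales starting at 0. Each query changes only one of them, by at most 1. Thus $\mathbb E_0S=0$ and $\mathbb E_0S^2=\mathbb E_0R$.

   Also under $\mathbb P_0$, each $U_a$ has law $\nu_{t-1}$. Apply the induction hypothesis to the subtree of $a$, treating the other subtrees as internal randomness. Summing over $a$ gives
$$\mathbb E_0R\le\kappa_{t-1}\mathbb E_0n.\tag{8}$$
Let $Z=\max_p(S_p^2+R_p)^{1/2}$. Doob's inequality for the vector martingale $(S_p,(M_a(p))_a)$ gives $\mathbb E_0Z^2\le8\,\mathbb E_0R$.

3. **The posterior mean.** Set
$$\bar\Lambda_i=\tfrac12\big(\Lambda(2^{-i})+\Lambda(-2^{-i})\big),\qquad D=\frac12+\frac1{2k}\sum_{i=1}^k\bar\Lambda_i.$$
When $U\sim\nu$, the transcript has density $D$ with respect to $\mathbb P_0$. The posterior mean of $h(U)$ is
$$\mu=\frac{\eta}{2kD}\sum_{i=1}^k2^i(\bar\Lambda_i-1).$$
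Write $\mu=\mu_1+\mu_2$, where $\mu_1=\frac\eta{2kD}\sum_{i:\,2^i<Z}2^i\bar\Lambda_i$.

4. **Bounding $\mu_2$.** If $2^i\ge Z$, Eq. 7 gives
$$1-4^{-i}R\le\bar\Lambda_i\le\cosh(2^{-i}S)\le1+4^{-i}S^2.$$
Consequently,
$$|\mu_2|\le\frac\eta{2kD}\Big(\sum_{2^i<Z}2^i+\sum_{2^i\ge Z}2^{-i}Z^2\Big)\le\frac{2\eta Z}{kD}.$$
Since $D\ge1/2$ and $k\ge3$,
$$\mathbb E\mu_2^2=\mathbb E_0[D\mu_2^2]\le\frac{8\eta^2}{k^2}\mathbb E_0Z^2\le\frac{3\eta^2}k\mathbb E_0Z^2.$$

5. **Bounding $\mu_1$.** The weights $\bar\Lambda_i/(2kD)$ sum to at most 1. By Cauchy–Schwarz,
$$\mathbb E\mu_1^2\le\frac{\eta^2}{2k}\sum_i4^i\,\mathbb E_0\big[\bar\Lambda_i\mathbf 1\{Z>2^i\}\big].$$
On $\{Z>2^i\}$, let $\sigma$ be the first $p$ with $S_p^2+R_p>4^i$. Then $|S_\sigma|\le2^i+1$, so Eq. 7 gives $\Lambda_\sigma(\pm2^{-i})\le e^{3/2}<9/2$. Optional stopping for the $\mathbb P_0$-martingales $\Lambda_p(\pm2^{-i})$ yields
$$\mathbb E_0[\bar\Lambda_i\mathbf 1\{Z>2^i\}]\le\tfrac92\,\mathbb P_0(Z>2^i).$$
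Since $\sum_{2^i<Z}4^i\le\frac43Z^2$, we obtain $\mathbb E\mu_1^2\le\frac{3\eta^2}k\mathbb E_0Z^2$.

6. **Closing the induction.** Because $\nu(0)=1/2$, we have $\mathbb E_0n\le2\,\mathbb En$. Therefore
$$\mathbb E\mu^2\le\frac{12\eta^2}k\mathbb E_0Z^2\le\frac{192\eta^2}{k}\kappa_{t-1}\mathbb En\le\kappa_t\,\mathbb En.\qquad∎$$

**Proof of Theorem 1.**

1. Give the root type 0 or $u=4\varepsilon/\rho_T$. The hypothesis on $\varepsilon$ says that $u\le1$. Since the transitions are known, an algorithm with $N$ calls is a randomized algorithm that reads at most $N$ leaves.

2. By Proposition 1, we may choose $b$ so large that, under either root type, the continuation value is within $\varepsilon/2$ of its limit with probability at least $23/24$. The two limits are $g_T$ and $g_T+4\varepsilon$. Comparing the algorithm's output with $g_T+2\varepsilon$ then identifies the root type with probability at least $2/3-1/24=5/8$ in each case.

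3. The two transcript laws thus have total variation distance at least $1/4$. Pinsker's inequality and Eqs. 7–8 give
$$\tfrac18\le\mathrm{KL}(\mathbb P_0\|\mathbb P_u)=-\mathbb E_0\log\Lambda(u)\le u^2\kappa_{T-1}N.$$
Hence $N\ge\rho_T^2/(128\,\varepsilon^2\kappa_{T-1})$, which is the stated bound.

4. For the decision problem, change the root reward to $g_T+2\varepsilon$. On the event in step 2, the wrong decision has regret at least $3\varepsilon/2$. The decision itself then serves as the test. ∎

### A.3 Selection Critic: A Stable Greedy Branch (Sec. 4.1)

**Proof of Lemma 2.**

1. **Medians.** A gap estimate has error at most $2\|\hat Q-Q\|$. Chebyshev's inequality and a union bound over sets of $i+1$ estimates give
$$\mathbb P(|H_i-G_j|\ge y\delta_\ell)\le\binom{2i+1}{i+1}(4/y^2)^{i+1}\le(16/y^2)^{i+1}.$$

2. **One test.** Put $z=G_j/\delta_\ell$. Every test uses $O(J^2)$ runs. Step 1 gives three further facts.
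   - If $z\ge32$, the branch passes with probability at most $\sum_{i\ge1}(64/z^2)^{i+1}\le Cz^{-4}$.
   - If $z\le8$, then $\mathbb P(H_i>16\delta_\ell)\le4^{-i-1}$. The test therefore uses $O(1)$ runs in expectation. It fails with probability at most $(16/(24k)^2)^2+4^{-J-1}\le1/k$.
   - If $z\ge64k$, the test reaches round 2 with probability at most $k^{-2}$. It again uses $O(1)$ runs in expectation.

3. **Claim 1.** For $\ell=0$, use $G_j\le1\le\delta_0$. For $\ell\ge1$, passing branches with $z<32$ contribute at most $32^2\delta_\ell^2$. Each other branch contributes at most $z^2\delta_\ell^2\cdot Cz^{-4}$ by passing. The fallback branch has gap at most $2\|\hat Q-Q\|$, so it contributes at most $4\delta_\ell^2$.

4. **Claim 3.** Each branch has $8<z<64k$ at only $O(\log2k)$ levels. These levels contribute $O(\log^32k)=O(k)$ runs in total. By Eq. 5, the remaining levels and the fallback runs have weighted sum $O(k)$.

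5. **Claim 2, irregular levels.** Call $\ell$ *regular* if $\ell\ge2$ and no gap lies in $(8\delta_\ell,64\delta_\ell)$. At most $3m+1$ levels $\ell\ge1$ are irregular. By Claim 1, each contributes at most $C$.

6. **Claim 2, regular levels.** Call a branch *near* if $G_j\le8\delta_\ell$ and *far* otherwise. At both levels $\ell$ and $\ell-1$, near branches have $z\le8$ and far branches have $z\ge32$. Some gap is zero, so there is a first near branch $j_0$.

   For $I\in\{I_\ell,I_{\ell-1}\}$, let $W_I=1+G_I^2/\delta_\ell^2$. If $I\ne j_0$, then either $I$ is a far branch that passed, or $j_0$ failed and $I$ is near or is the fallback. The fallback uses fresh samples, so step 2 gives
$$\mathbb E[\mathbf 1\{I\ne j_0\}W_I]\le\frac Ck+C\sum_{j:\,G_j\ge64\delta_\ell}\frac{\delta_\ell^2}{G_j^2}=:e_\ell.$$
If $I_\ell\ne I_{\ell-1}$, at least one of them differs from $j_0$. They are independent, $W_I\ge1$, and $\mathbb EW_I\le C$. Hence the expectation in Claim 2 is at most $Ce_\ell$.

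   By Eq. 5, the terms $C/k$ have bounded weighted sum. For each $j$, the remaining terms form a bounded geometric series in $\ell$. ∎

### A.4 Evaluation Critic: Telescoping over Policies (Sec. 4.2)

**Proof of Theorem 2.** Set $B=\sqrt{8B_0+1}$ and $K=2B\sqrt m$. Note that $B_0$ does not depend on $K$.

1. **Means.** We show by induction on height that $\mathbb E\hat Q_j=q_\ell(x,j)$ and $\mathbb E\Delta(x,\ell)=v_\ell(x)-v_{\ell-1}(x)$ for $\ell\ge1$. The second identity is trivial at height 0. The first follows by telescoping the second at the height below. Definition 2 then gives
$$\mathbb E\Delta(x,\ell)=\mathbb E[q_\ell(x,I)-q_\ell(x,I')]+\mathbb E[q_\ell(x,I')-q_{\ell-1}(x,I')]=v_\ell(x)-v_{\ell-1}(x).$$

2. **The induction for accuracy.** We prove Eq. 6 together with the following bounds, for all $x$ of height $t$, $\ell\ge0$ and $n\ge1$:
$$|v_\ell(x)-V(x)|\le B\delta_{t,\ell},\qquad\sum_{i=1}^n\theta^{i-n}\frac{\mathbb E\Delta(x,i)^2}{\delta_{t,i}^2}\le B^2.\tag{9}$$
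Both are trivial at height 0. Assume them at height $t-1$.

3. **The critic.** Put $n=\ell-s$. By Eqs. 5 and 9, each coordinate has bias at most $\gamma B\delta_{t-1,n}\le B\delta_{t,\ell}/K$. This also holds when $n<0$, since then $|v_0-V|\le1\le\delta_{t-1,n}$. The variance of coordinate $j$ is at most
$$\frac{4^{-\ell}}{4m}+\gamma^2\delta_{t-1,n}^2\sum_{i=1}^n\theta^{i-n}\frac{\mathbb E\Delta(Y,i)^2}{\delta_{t-1,i}^2}\le\Big(\frac1{4m}+\frac{B^2}{K^2}\Big)\delta_{t,\ell}^2,$$
where $Y$ is a successor along branch $j$. Since $B^2/K^2=1/(4m)$, summing over coordinates proves Eq. 6.

4. **The policy and the increments.** Lemma 2 now applies at height $t$. For $\ell\ge1$,
$$|v_\ell-V|\le\mathbb EG_{I_\ell}+\max_j|q_\ell(\cdot,j)-Q_j|\le(\sqrt{B_0}+1)\delta_{t,\ell}\le B\delta_{t,\ell}.$$
The case $\ell=0$ is trivial. Next, Cauchy–Schwarz gives
$$\Delta(x,\ell)^2\le8\cdot\mathbf 1\{I\ne I'\}\big(G_I^2+G_{I'}^2+\|\hat Q-Q\|^2\big)+2\gamma^2\Delta(Y,\ell-s)^2.$$
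The evaluation critic $\hat Q$ is independent of $(I,I')$. By Eq. 6 and Lemma 2, the first term therefore contributes at most $8B_0$ to the sum in Eq. 9.

   For the second term, bound the law of $Y$ by $\sum_jP_j(x,\cdot)$, which does not depend on $\ell$. By Eq. 5 and the induction hypothesis, it contributes at most $2mB^2/K^2=1/2$. This proves Eq. 9.

5. **Cost.** Let $\beta=4\theta^2$, and let "cost" mean the expected number of calls. Taking suprema over $x$ of height $t$ and over $\ell,n\ge1$, define
$$\omega_t=\sup\ \beta^{-\ell}\,\mathrm{cost}(\mathrm{Critic}(x,\ell)),\qquad\psi_t=\sup\sum_{i=1}^n\theta^{i-n}\beta^{-i}\,\mathrm{cost}(\Delta(x,i)).$$
Then $\psi_0=0$. Each rollout in $A_0$ costs at most $T+m$. With $n=\ell-s$, each coordinate draws at most $\beta^\ell$ successors for the remaining averages, and
$$\lceil(4\theta)^{n-i}\rceil\le2\beta^n\theta^{i-n}\beta^{-i}.$$
It follows that
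$$\omega_t\le CT+2m4^{-s}\psi_{t-1}.$$
By Wald's identity, $\Delta(x,\ell)$ costs at most $(\chi_\ell+\chi_{\ell-1}+1)\beta^\ell\omega_t+1$, plus the cost of $\Delta(Y,\ell-s)$. Lemma 2 and the same bound on the law of $Y$ give
$$\psi_t\le Ck\omega_t+1+m4^{-s}\psi_{t-1}.$$
Put $y_t=T+\gamma^2\psi_t$. Eq. 5 yields $\omega_t\le Cy_{t-1}$ and $y_t\le T+C\gamma^2k\,y_{t-1}$, with $y_0=T$. Hence
$$\omega_T\le CT\sum_{d=0}^{T-1}(C\gamma^2k)^d.$$

6. **Output.** Return $\Phi(\mathrm{Critic}(x_0,\ell))$ with $\ell=\lceil\log_2(4\lambda^T/\varepsilon)\rceil$. By Eq. 6, the error exceeds $\varepsilon$ with probability at most $1/16$. The expected cost is at most $\beta^\ell\omega_T\le(8\lambda^T/\varepsilon)^{2+2/k}\omega_T$. Aborting at 16 times the resulting bound adds failure probability at most $1/16$. ∎

### A.5 Optimal Query Complexity (Sec. 5)

**Proof of Theorem 3.**

1. For the upper bound, take $k=\lceil L/T\rceil$ in Theorem 2. Then $\varepsilon^{-2/k}\le4^T$ and $k\le2L/T$. Since $T\ge2$, the remaining factors are at most $C^{T-1}$.

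2. For the lower bound, take $k=\lfloor L/T\rfloor-4$, so that $k\ge L/(2T)\ge5$. Then $(k+3)(T-1)+4\le L$, and Theorem 1 applies.

3. For the last claim, take $k=8192$ and the horizon $T_0=1+\lfloor(L-4)/8195\rfloor$. Theorem 1 gives
$$N(T_0,1,\varepsilon)\ge2^{-9}\varepsilon^{-2}\,2^{T_0-1}\ge2^{-11}\varepsilon^{-2-1/8195}.$$
Prepending deterministic steps with zero reward extends this to every $T\ge T_0$. ∎

**Proof of Theorem 4.**

1. **Lower bound.** Send the leaves to an absorbing state with zero reward. Take $k=\lceil8192/\gamma^2\rceil$ and the largest $T$ allowed by Theorem 1. Since $k+3+\log_2(1/\gamma)\le8197/\gamma^2$, we have $T-1\ge\gamma^2L/8197-O(1)$. Each factor $\gamma^2k/4096$ is at least 2, so the exponent is at least $2+\gamma^2/8197$.

2. **Upper bound.** Truncate at $T=\lceil\log(2/\varepsilon)/\log(1/\gamma)\rceil$, which changes the value by at most $\gamma^T\le\varepsilon/2$. Apply Theorem 2 with accuracy $\varepsilon/2$, and let $C$ be its constant.

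   If $\gamma$ is below a sufficiently small constant $\gamma_0$, then $\lambda=1$. Taking $k=\lfloor1/(2C\gamma^2)\rfloor\ge1$ gives cost $O(T\varepsilon^{-2-8C\gamma^2})$.

   If $\gamma\ge\gamma_0$, take $k=1$. The cost is at most $C_1^T\varepsilon^{-4}$ for a constant $C_1$, so the exponent is at most $4+(\log C_1)/(1-\gamma)$. Since $\gamma\ge\gamma_0$, this has the stated form.

3. **The safety critic.** Eq. 3 is the two-branch equation $V=\min\{g,(1-\gamma)g+\gamma PV\}$, so step 2 applies.

   For the lower bound, make the leaves absorbing, with margin $1-u^+$. Give nodes of height $t\ge1$ the margin $g'_t$, where $g'_0=1$ and $g'_{t+1}=g'_t-\rho_t\mathbb E_{\nu_t}U^+$. The computation of Appendix A.1 gives the limiting values $g'_t-\rho_tu^+\in[0,1]$, with the same $\rho_t$. Steps 1–3 of the proof of Theorem 1 then apply, now with limiting values $g'_T$ and $g'_T-4\varepsilon$. ∎

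**Proof of Corollary 1.** Suppose such an estimator has variance at most $v$. Average $\lceil6v/\varepsilon^2\rceil$ independent copies, and abort at six times the uniform bound on their total expected cost. By Chebyshev's and Markov's inequalities, this fails with probability at most $1/3$. It uses $O(\varepsilon^{-2})$ calls, contradicting Theorem 3 as $\varepsilon\to0$. ∎
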